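# The Critical Variance for the Central Limit Theorem under Spatial Functional Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large the variance of a sum of functionally dependent variables must be to guarantee asymptotic normality. The variables are functions of independent innovations, with prescribed bounds on their $p$th moments, $2<p<\infty$, and on their $L^r$-functional dependence measures, $2\le r\le p$. From these bounds we define a number $K_n$ by a variational formula. The central limit theorem holds whenever the standard deviation of the sum is of larger order than $K_n$. Conversely, some linear array obeying the same bounds has a sum with standard deviation at least a constant multiple of $K_n$ and an atom of mass at least $1/2$. No metric or stationarity is required.

On separated lattices in $\mathbb R^d$, with uniformly bounded $p$th moments and at least linear variance growth, a nonincreasing bound $\psi$ on the $L^2$-dependence coefficient guarantees normality if and only if $\int_R^{R^2}s^{d/2-1}\psi(s)\,ds\to0$. This is the optimal form of the central limit theorem of Wu, Jiang and Xu (2024). On the same lattices, we also find the worst-case variance threshold for every polynomial decay rate.

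**Key words:** spatial functional dependence, central limit theorem, Lyapunov condition, near-epoch dependence, network data

**JEL:** C10, C19, C21

## 1. Introduction

Nonlinear spatial and network models produce observations that are heterogeneous, irregularly located and dependent in every direction. Inference in these models rests on central limit theorems (CLTs) for triangular arrays. Such theorems are available under mixing and near-epoch dependence (NED) (Jenish and Prucha, 2009, 2012) and under network weak dependence (Kojevnikov, Marmer and Song, 2021).

When the data are functions of independent innovations, dependence can be measured by resampling some of the innovations. This is the functional dependence (FD) of Wu (2005), which El Machkouri, Volný and Wu (2013) carry over to stationary random fields. Wu, Jiang and Xu (2024), henceforth WJX, develop it for nonstationary arrays on irregular lattices in $\mathbb R^d$. Their CLT (Theorem 3.5) assumes a minimum distance between units, bounded moments of some order $p>2$, at least linear growth of the variance, and an $L^2$-FD coefficient of order $s^{-\kappa}$ with $\kappa>d/2$. Jiang, Wang, Wu and Xu (2025) dispense with the metric, using either a second-order dependence measure or fast decay of the first-order measures.

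However, these conditions are only sufficient. They do not say how geometry, moments, dependence and variance can be traded against one another. We find the exact trade-off.

1. For an arbitrary design, a single number $K_n$ is the critical order of the standard deviation (Theorem 3.1). This holds for every finite moment order $p>2$ and every dependence norm $L^r$ with $2\le r\le p$.
2. Keeping the other assumptions of WJX, we characterize the nonincreasing bounds on the FD coefficient that imply the CLT (Theorem 3.2). The answers for $r=2$ and $r>2$ are different.
3. On their lattices, we replace linear variance growth by the optimal growth condition for each decay exponent $\kappa>0$ (Theorem 3.3).

Necessity always refers to the class of arrays satisfying the given bounds. A particular array can be asymptotically normal below the threshold.

The main tool is a CLT for sums in which each innovation is used with bounded total weight, while a summand may depend on arbitrarily many innovations (Theorem A.1). To prove it, we take quadratic variations repeatedly and show that a high iterate is nearly constant. Nonnegativity of quadratic variations then carries this property back to the first iterate.

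Section 2 defines $K_n$, and Section 3 states the limit theorems. Section 4 gives two network examples, Section 5 discusses related results, and Section 6 concludes. Proofs are in the appendices.

**Notation.** We write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$, and $|T|$ is the cardinality of $T$. The letters $c,C$ denote positive constants that may change between occurrences, and $x\asymp y$ means $cy\le x\le Cy$. The supremum of an empty set of nonnegative numbers is $0$. The row index $n$ is omitted when no confusion can arise.

## 2. Functional Dependence Classes and the Critical Scale

Let $D_n$ be a countable set, and let $\epsilon_n=(\epsilon_{j,n})_{j\in D_n}$ be independent random vectors. The observations are real variables
$$Y_{i,n}=g_{i,n}(\epsilon_n),\qquad i\in T_n,$$
where $T_n$ is finite and need not be a subset of $D_n$. Put $S_n=\sum_{i\in T_n}Y_{i,n}$ and $\sigma_n^2=\operatorname{Var}(S_n)$. We say that the CLT holds if $(S_n-\mathbb ES_n)/\sigma_n\xrightarrow{d}N(0,1)$.

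### 2.1. Functional Dependence Classes

For $I\subset D$, let $Y_{i,I}$ be obtained from $Y_i$ by replacing $(\epsilon_j)_{j\in I}$ with an independent copy. As in WJX, put $\delta_r(i,I)=\|Y_i-Y_{i,I}\|_r$. With $\mathcal F_N=\sigma(\epsilon_j:j\in N)$, Jensen's inequality gives
$$\|Y_i-\mathbb E(Y_i\mid\mathcal F_N)\|_r\le\delta_r(i,D\setminus N).\tag{2.1}$$
Throughout, $2<p<\infty$ and $2\le r\le p$ are fixed, and $\tau=1/r-1/p$.

**Definition 2.1.** A *design* $\mathcal D$ consists of the sets $D,T$ and finite numbers $M_i>0$ and $a_{ij}\ge0$, for $i\in T$ and $j\in D$. Put $N_i(t)=\{j:a_{ij}>t\}$ for $t\ge0$. The class $\mathcal C(\mathcal D)$ consists of all choices of innovations and functions such that
$$\|Y_i-\mathbb EY_i\|_p\le M_i,\qquad\delta_r\big(i,D\setminus N_i(t)\big)\le t\qquad(i\in T,\ t>0).\tag{2.2}$$

Thus the innovations in $N_i(t)$ determine $Y_i$ up to an error $t$. The setting of WJX is the following special case.

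**Assumption 1.** $T_n\subset D_n\subset\mathbb R^d$, $|T_n|\to\infty$, and $d_{ij}=\max_k|i_k-j_k|\ge1$ for distinct $i,j\in D_n$.

Their FD coefficient is $\Delta_r(s)=\sup_{n,i}\delta_r(i,\{j:d_{ij}\ge s\})$. Suppose $\Delta_r\le\psi$ for a nonincreasing $\psi:[0,\infty)\to(0,\infty)$. Then the second bound in (2.2) holds with $a_{ij}=\psi(d_{ij})$. Indeed, if $D\setminus N_i(t)$ is nonempty and $s$ is its least distance from $i$, then it equals $\{j:d_{ij}\ge s\}$, and $\psi(s)\le t$.

### 2.2. The Critical Scale

**Definition 2.2.** For a finitely supported probability measure $\mu$ on $D$, let
$$k_i(\mu)=\inf_{u\ge0}\Big\{M_i\,\mu(N_i(u))^{1-1/p}+\int_0^u\mu(N_i(t))^{1-1/r}\,dt\Big\}.$$
The *critical scale* of the design is
$$K=\sup_\mu\sum_{i\in T}k_i(\mu).$$

One may think of $\mu$ as the distribution of the location of a rare shock. Up to constants, $K$ measures the largest average response of the sum to such a shock that (2.2) permits.

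For independent observations, take $D=T$ and $a_{ij}=2M_i1(i=j)$. Then $K=(\sum_iM_i^p)^{1/p}$, the quantity in Lyapunov's theorem.

For a general upper bound, let $M=\max_iM_i$ and $\nu(t)=\sup_j|\{i\in T:a_{ij}>t\}|$. Since $\sum_i\mu(N_i(t))\le\nu(t)$, Hölder's inequality gives, for every $u\ge0$,
$$K\le M|T|^{1/p}\nu(u)^{1-1/p}+|T|^{1/r}\int_0^u\nu(t)^{1-1/r}\,dt.\tag{2.3}$$

## 3. Central Limit Theorems under Functional Dependence

### 3.1. Arbitrary Designs

**Theorem 3.1.** *Let $2<p<\infty$ and $2\le r\le p$. Let $\mathcal D_n$ be any sequence of designs, with critical scales $K_n$.*

*(1) If the $n$th row of the array belongs to $\mathcal C(\mathcal D_n)$, $\sigma_n>0$ and $K_n/\sigma_n\to0$, then the CLT holds.*

*(2) There is $c=c(p,r)>0$ such that every class $\mathcal C(\mathcal D)$ contains a centered linear system $Y_i=\sum_jc_{ij}\epsilon_j$ with*
$$\sigma\ge cK\qquad\text{and}\qquad\mathbb P(S=0)\ge\tfrac12.$$

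*(3) Let $b_n>0$. Then $K_n=o(b_n)$ if and only if, for every $\eta>0$,*
$$\sup_{Y\in\mathcal C(\mathcal D_n):\ \sigma\ge\eta b_n}\ \sup_{z\in\mathbb R}\Big|\mathbb P\Big(\frac{S-\mathbb ES}{\sigma}\le z\Big)-\mathbb P\big(N(0,1)\le z\big)\Big|\to0.$$

Hence, up to constants, no nonlinear array in the class requires a larger variance than the worst linear one. The proof of part (1) uses the FD measure only through (2.1), so it also covers NED on independent innovations.

**Corollary 3.1.** *Let the $Y_{i,n}$ be vectors of fixed dimension satisfying (2.2) in the Euclidean norm, and let $\Sigma_n=\operatorname{Var}(S_n)$ be nonsingular. If $K_n^2/\lambda_{\min}(\Sigma_n)\to0$, then $\Sigma_n^{-1/2}(S_n-\mathbb ES_n)\xrightarrow{d}N(0,I)$.*

### 3.2. Lattices with Linear Variance Growth

**Theorem 3.2.** *Let $\psi:[0,\infty)\to(0,\infty)$ be nonincreasing. Consider the arrays that satisfy Assumption 1 and*

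*(i) $\sup_{n,i}\|Y_{i,n}\|_p<\infty$, (ii) $\liminf_n\sigma_n^2/|T_n|>0$, (iii) $\Delta_r\le\psi$.*

*When $r=2$, the CLT holds for all such arrays if and only if*
$$\lim_{R\to\infty}\int_R^{R^2}s^{d/2-1}\psi(s)\,ds=0.\tag{3.1}$$
*When $2<r\le p$, it holds for all such arrays if and only if $\psi(s)=o(s^{-d/2})$.*

The case $r=2$ contains Theorem 3.5 of WJX. It shows that $\Delta_2(s)=o(s^{-d/2}/\log s)$ is sufficient and that $\Delta_2(s)=O(s^{-d/2}/\log s)$ is not. In particular, $\int_1^\infty s^{d/2-1}\psi(s)\,ds$ is allowed to diverge.

### 3.3. Lattices with General Variance Growth

For $\kappa>0$, define
$$b(x)=\begin{cases}x^{1-\kappa/d},&\kappa<d(1-1/r),\\ x^{1/r}\log x,&\kappa=d(1-1/r),\\ x^{(\kappa/p+d\tau)/(\kappa+d\tau)},&\kappa>d(1-1/r).\end{cases}$$

**Theorem 3.3.** *Suppose that Assumption 1 holds, $\sup_{n,i}\|Y_{i,n}\|_p<\infty$ and $\Delta_r(s)=O(s^{-\kappa})$. If $\sigma_n/b(|T_n|)\to\infty$, then the CLT holds. There is an array on cubes in $\mathbb Z^d$ that satisfies the first three conditions, has $\liminf_n\sigma_n/b(|T_n|)>0$, and violates the CLT.*

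Whenever $\kappa>d/2$, the threshold $b(x)$ is polynomially smaller than $x^{1/2}$. For example, if $d=\kappa=r=2$ and $p=4$, the optimal requirement is $\sigma_n^2/|T_n|^{4/5}\to\infty$. If $r=p$ and $\kappa>d(1-1/p)$, then $b(x)=x^{1/p}$, as for independent observations.

## 4. Examples without a Metric

### 4.1. Observations with Many Innovations

**Proposition 4.1.** *Suppose that $Y_i$ is a function of $(\epsilon_j)_{j\in N_i}$, each $j$ belongs to at most $k_n$ of the sets $N_i$, and $\sup_{n,i}\|Y_i-\mathbb EY_i\|_p<\infty$. If $|T_n|k_n^{p-1}/\sigma_n^p\to0$, then the CLT holds.*

The sizes of the sets $N_i$ are unrestricted. For instance, attach an independent shock to each pair of $n$ agents, and let $Y_i$ be any function of the shocks involving agent $i$, bounded uniformly in $i$ and $n$. Every two observations may be dependent, but $k_n=2$. Taking $p$ large shows that the CLT holds once $\sigma_n\ge n^\eta$ for some $\eta>0$.

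### 4.2. Conditions on Single Innovations

Often one has bounds $\delta_2(i,\{j\})\le\theta_{ij}$. Proposition 4.3(2) of WJX supplies them for spatial autoregressive models.

**Proposition 4.2.** *Let $D_n$ be finite and $|T_n|\to\infty$. Suppose that $\sup_{n,i}\|Y_i-\mathbb EY_i\|_p<\infty$, $\liminf_n\sigma_n^2/|T_n|>0$ and $\sup_{n,j}\sum_i\theta_{ij}<\infty$. The CLT holds if, for some $0<\vartheta<(p-2)/(2p-2)$,*
$$\frac1{|T_n|}\sum_{i,j}\theta_{ij}\,1\big(\theta_{ij}\le|T_n|^{-\vartheta}\big)\to0.\tag{4.1}$$
*In particular, it holds if the $\ell$th largest entry of every row $(\theta_{ij})_j$ is at most $C\ell^{-\alpha}$, with fixed $C$ and $\alpha>1$. This last assertion is false for $\alpha=1$.*

## 5. Comparison with Existing Central Limit Theorems

1. Jiang et al. (2025, Theorem 3.4 and Lemma 3.4(ii)) obtain the ordered-decay criterion of Proposition 4.2 for $L^p$ measures with $\alpha>\max\{2,p/(p-2)\}$. In the unconditional setting, we lower this to the optimal $\alpha>1$ and use only $L^2$ measures. Their second-order criterion uses additional information about the array, and our results do not contain it.

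2. Lu, Wang and Zhang (2026) prove Berry–Esseen bounds for NED sequences with $d=1$ and $3\le p\le4$. Their Lemma 4.2 yields normality when $\sigma_n/n^{1/p}\to\infty$, under a summability condition that they verify for $\kappa>2$. For $d=1$ and $r=p$, Theorem 3.3 reaches this threshold for every $p>2$ and $\kappa>1-1/p$. It gives no convergence rate.

3. Janson (1988) proves normality for uniformly bounded variables under a condition of the form in Proposition 4.1, with $k_n$ replaced by the maximal degree of a dependency graph. That degree can be $n-1$ in the example of Section 4.1. The families in Proposition 4.1 are the read-$k$ families for which Gavinsky, Lovett, Saks and Srinivasan (2015) prove tail bounds. Janson (2021) proves a Lindeberg theorem for $m$-dependent sequences.

4. Wang and Woodroofe (2013) and Peligrad and Zhang (2018) give projective criteria for stationary fields on rectangles. These use stationarity and are not comparable with ours. Jenish and Prucha (2012) allow mixing innovations, whereas independence is essential to our proof.

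## 6. Conclusion

For arrays generated by independent innovations, the critical scale determines the variance needed for a CLT over the class (2.2). It gives the optimal dependence and variance conditions in the setting of WJX.

Two questions remain open. (1) Our proof requires a fixed finite $p$, and we do not know whether Theorem 3.1 holds for $p=\infty$. (2) The last step of the proof is qualitative, and we do not know the best bound on the approximation error in terms of $K_n/\sigma_n$.

# Appendices

## A. A CLT for Packed Sums

Let $(\epsilon_j)_{j\in J}$ be finitely many independent random vectors. A *packed system* is a finite family $(w_x,N_x,Z_x)_{x\in\mathcal A}$ such that $w_x>0$, $N_x\subset J$, each $Z_x\in L^2$ is centered and $\mathcal F_{N_x}$-measurable, and
$$\sum_{x:\,j\in N_x}w_x\le1\qquad(j\in J).\tag{A.1}$$
This is the weight condition in the inequality of Finner (1992). In this appendix, $S=\sum_xw_xZ_x$ and $\sigma^2=\operatorname{Var}(S)$.

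**Theorem A.1.** *Consider a sequence of packed systems with $\sigma>0$. If, for some fixed $q\in[2,\infty)$,*
$$\ell:=\sum_xw_x\,\mathbb E\min\{|Z_x/\sigma|^2,|Z_x/\sigma|^q\}\to0,$$
*then $S/\sigma\xrightarrow{d}N(0,1)$.*

The idea of deducing normality from high-order quantities alone comes from the cumulant method of Janson (1988). Iterated quadratic variations appear in the cumulant expansions of Friz, Gatheral and Radoičić (2022) and Lacoin, Rhodes and Vargas (2023). Time change is used for CLTs on Wiener space by Nualart and Peccati (2005).

### A.1. Brownian Representation

Write $J=\{1,\dots,|J|\}$ and identify $j$ with the interval $(j-1,j]$. We may realize $\epsilon_j$ as a Borel function of $W_j-W_{j-1}$, where $W$ is a Brownian motion on $[0,|J|]$. Let $\mathcal G_N$ be the completed $\sigma$-field generated by the increments of $W$ within the intervals in $N$.

Every square-integrable functional $X$ of $W$ has a unique representation $X=\mathbb EX+\int D_tX\,dW_t$ with a predictable square-integrable integrand. Define
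$$\langle X,X'\rangle=\int D_tX\,D_tX'\,dt,\qquad\langle X\rangle=\langle X,X\rangle.$$
We use three standard facts (Revuz and Yor, 1999, Chapters IV and V).

**(F1)** If $X$ is $\mathcal G_N$-measurable, then $DX$ vanishes off $N$ and its path is $\mathcal G_N$-measurable. To see this, represent $X$ using the Brownian motion formed by joining the intervals in $N$, and use uniqueness. If also $X'$ is $\mathcal G_{N'}$-measurable, it follows that $\langle X,X'\rangle$ is $\mathcal G_{N\cup N'}$-measurable.

**(F2)** For $s\ge2$, the Burkholder–Davis–Gundy and Doob inequalities give $\|X-\mathbb EX\|_s\asymp\|\langle X\rangle\|_{s/2}^{1/2}$, with constants depending only on $s$. Consequently, for every finite family $(X_a)$,
$$\mathbb E\Big(\sum_a\langle X_a\rangle\Big)^{s/2}\le C_s\,\mathbb E\Big(\sum_aX_a^2\Big)^{s/2}.\tag{A.2}$$
For (A.2), apply the scalar inequality to $\sum_a\gamma_aX_a$, average over independent standard normal $\gamma_a$, and use Jensen's inequality on the left.

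**(F3)** If $\langle X_n\rangle$ converges in probability to a constant $v$, then $X_n-\mathbb EX_n\xrightarrow{d}N(0,v)$. Indeed, by the Dambis–Dubins–Schwarz theorem, $X_n-\mathbb EX_n$ is a Brownian motion evaluated at time $\langle X_n\rangle$.

By (F1), (A.1) and Cauchy–Schwarz, $(D_tS)^2\le\sum_xw_x(D_tZ_x)^2$. Integrating gives the known variance drop inequality (Madiman and Barron, 2007):
$$\operatorname{Var}(S)\le\sum_xw_x\mathbb EZ_x^2.\tag{A.3}$$

Define forms $B_l$, multilinear in $2^l$ arguments, by $B_0(X)=X$ and
$$B_{l+1}(X_1,\dots,X_{2^{l+1}})=\big\langle B_l(X_1,\dots,X_{2^l}),\,B_l(X_{2^l+1},\dots,X_{2^{l+1}})\big\rangle.$$
Fix $m\ge1$ and $q=2^{m+1}$. By (F2) and Cauchy–Schwarz,
$$\|B_l(X_1,\dots,X_{2^l})\|_{q/2^l}\le C_m\prod_h\|X_h\|_q\qquad(0\le l\le m).\tag{A.4}$$

### A.2. Three Lemmas

For a tuple $\alpha\in\mathcal A^k$, put $w_\alpha=\prod_hw_{\alpha_h}$ and $N_\alpha=\bigcup_hN_{\alpha_h}$. For a nonnegative array $F=(F_\alpha)_{\alpha\in\mathcal A^k}$, define its marginals $F^{[h]}$ and the quantity $\Phi_s(F)$ by
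$$F^{[h]}(x)=\frac1{w_x}\sum_{\alpha:\,\alpha_h=x}w_\alpha F_\alpha,\qquad\Phi_s(F)=\sum_{h=1}^k\sum_xw_xF^{[h]}(x)^s.$$

**Lemma A.1.** *For $\alpha\in\mathcal A^k$, let $f_\alpha\in L^2[0,|J|]$ vanish off $N_\alpha$. Put $F_\alpha=\int f_\alpha^2$, and define $H$ on $\mathcal A^{2k}$ by $H_{(\alpha,\beta)}=(\int f_\alpha f_\beta)^2$. Then, for $s\ge1$,*
$$\Phi_s(H)\le4k^{2s+1}\Phi_{2s}(F).$$

**Proof.** Let $e(\alpha,y)=\int_{N_y}f_\alpha^2$. Then $e(\alpha,y)\le F_\alpha$, and (A.1) gives $\sum_yw_ye(\alpha,y)\le F_\alpha$. Set
$$\xi_h(x,y)=\frac1{w_x}\sum_{\alpha:\,\alpha_h=x}w_\alpha e(\alpha,y).$$
Both $\xi_h(x,y)$ and $\sum_yw_y\xi_h(x,y)$ are at most $F^{[h]}(x)$. Therefore
$$\sum_{x,y}w_xw_y\,\xi_h(x,y)^{2s}\le\Phi_{2s}(F).\tag{A.5}$$
Since $f_\alpha f_\beta$ vanishes off $N_\alpha\cap N_\beta$,
$$H_{(\alpha,\beta)}\le\int_{N_\beta}f_\alpha^2\int_{N_\alpha}f_\beta^2\le\sum_{h_1,h_2=1}^ke(\alpha,\beta_{h_2})\,e(\beta,\alpha_{h_1}).\tag{A.6}$$

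Fix $h,h_1,h_2\le k$ and define
$$G_v(x)=\frac1{w_x}\sum_{\alpha:\,\alpha_h=x}\sum_yw_\alpha w_y\,e(\alpha,y)\,\xi_{h_2}(y,\alpha_{h_1})^v,$$
with the last factor omitted when $v=0$. The $h$th marginal of the $(h_1,h_2)$ term in (A.6) is $G_1$, and $G_0\le F^{[h]}$. Take $v=2s-1$. Hölder's inequality gives $G_1\le G_0^{1-1/v}G_v^{1/v}$, so
$$G_1^s\le(G_0^{2s})^{(s-1)/v}G_v^{s/v}\le G_0^{2s}+G_v,$$
because $(s-1)/v+s/v=1$. By Hölder's inequality and (A.5),
$$\sum_xw_xG_v(x)=\sum_{z,y}w_zw_y\,\xi_{h_1}(z,y)\,\xi_{h_2}(y,z)^{2s-1}\le\Phi_{2s}(F).$$
Hence $\sum_xw_xG_1(x)^s\le2\Phi_{2s}(F)$.

Minkowski's inequality over the $k^2$ terms of (A.6) now gives $\sum_xw_xH^{[h]}(x)^s\le2k^{2s}\Phi_{2s}(F)$. The same bound holds for $k<h\le2k$ by symmetry. Sum over $h$. ∎

**Lemma A.2.** *For a packed system with all $Z_x\in L^q$, and $k=2^m$,*
$$\sum_{\alpha\in\mathcal A^k}w_\alpha\,\mathbb E\big[B_m(Z_{\alpha_1},\dots,Z_{\alpha_k})^2\big]\le C_m\sum_xw_x\mathbb E|Z_x|^q.$$

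**Proof.** For $\alpha\in\mathcal A^{2^l}$, let $X^l_\alpha=B_l(Z_{\alpha_1},\dots,Z_{\alpha_{2^l}})$. By (F1), this variable is $\mathcal G_{N_\alpha}$-measurable. Put $\varphi_l=\mathbb E\,\Phi_{2^{m-l}}((X^l)^2)$, where the square is taken entrywise.

For $l<m$, apply Lemma A.1 pathwise with $f_\alpha=DX^l_\alpha$ and $s=2^{m-l-1}$. This gives
$$\varphi_{l+1}\le C_m\,\mathbb E\,\Phi_{2s}\big((\langle X^l_\alpha\rangle)_\alpha\big).$$
For each $h$ and $x$, apply (A.2) with exponent $4s$ to the family $\big((w_\alpha/w_x)^{1/2}X^l_\alpha\big)_{\alpha:\alpha_h=x}$. After weighting by $w_x$ and summing, the right side above is at most $C_m\varphi_l$.

Thus $\varphi_m\le C_m\varphi_0$. Finally, $\varphi_0=\sum_xw_x\mathbb E|Z_x|^q$, and $\varphi_m$ is $k$ times the left side of the claim. ∎

**Lemma A.3.** *Suppose $\|S\|_q=1$ and $\Lambda:=(\sum_xw_x\mathbb E|Z_x|^q)^{1/q}\le1$. Then*
$$\operatorname{Var}B_m(S,\dots,S)\le C_m\Lambda^2.$$

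**Proof.** Let $k=2^m$. For nonempty $U\subset\{1,\dots,k\}$ and $\alpha\in\mathcal A^U$, let $X_{U,\alpha}$ be the value of $B_m$ with $Z_{\alpha_h}$ in each position $h\in U$ and $S$ in every other position.

Fix $j$ and put $S^{(j)}=S-\sum_{x:j\in N_x}w_xZ_x$. This variable is $\mathcal G_{J\setminus\{j\}}$-measurable, so $D_tB_m(S^{(j)},\dots,S^{(j)})=0$ on the interval $j$. Expanding by multilinearity, on that interval we have
$$D_tB_m(S,\dots,S)=\sum_{U\ne\emptyset}(-1)^{|U|+1}\sum_{\substack{\alpha\in\mathcal A^U\\ j\in N_{\alpha_h}\text{ for all }h\in U}}w_\alpha D_tX_{U,\alpha}.$$
By (A.1), the weights in each inner sum add up to at most one. Apply Cauchy–Schwarz, drop the restriction on $\alpha$, integrate over $t$ and take expectations. We obtain
$$\operatorname{Var}B_m(S,\dots,S)\le2^k\sum_{U\ne\emptyset}\sum_{\alpha\in\mathcal A^U}w_\alpha\mathbb EX_{U,\alpha}^2.\tag{A.7}$$

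Now halve all weights and add an index $*$ with $w_*=1/2$, $N_*=J$ and $Z_*=\Lambda S$. This is again a packed system, and its weighted sum of $q$th moments equals $\Lambda^q=\Lambda^{2k}$. Apply Lemma A.2 to it, keeping only the tuples that equal $*$ exactly outside $U$:
$$2^{-k}\Lambda^{2(k-|U|)}\sum_{\alpha\in\mathcal A^U}w_\alpha\mathbb EX_{U,\alpha}^2\le C_m\Lambda^{2k}.$$
Each inner sum in (A.7) is therefore at most $C_m\Lambda^{2|U|}\le C_m\Lambda^2$. ∎

### A.3. Proof of Theorem A.1

*Step 1. Truncation.* Increasing $q$ cannot increase $\ell$, so we may assume $q=2^{m+1}$ with $m\ge1$. Normalize so that $\sigma=1$.

Let $Z'_x$ be the centered version of $Z_x1(|Z_x|\le1)$, and let $S'=\sum_xw_xZ'_x$. By (A.3), $\operatorname{Var}(S-S')\le\ell$. Also $\sum_xw_x\mathbb E|Z'_x|^q\le2^q\ell$. It suffices to treat $S'$, for which $\|S'\|_q\ge\|S'\|_2\to1$. Dividing by $\|S'\|_q$ and dropping the primes, we may assume
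$$\|S\|_q=1,\qquad\Lambda\to0.$$
From now on, $\sigma^2$ is the variance of this rescaled sum.

*Step 2. Downward induction.* Put $V_l=B_l(S,\dots,S)$. Then $V_0=S$ and $V_{l+1}=\langle V_l\rangle\ge0$. By (A.4), the means $\mathbb EV_l$ are bounded for $l\le m$. We claim that
$$e_l:=\|V_l-\mathbb EV_l\|_{q/2^l}\to0\qquad(1\le l\le m).$$
For $l=m$, this is Lemma A.3.

Let $1\le l<m$ and suppose $e_{l+1}\to0$. If $\mathbb EV_{l+1}$ did not tend to zero, then along a subsequence $\mathbb EV_{l+1}\to v>0$ and $\mathbb EV_l\to a<\infty$. Along it, $\langle V_l\rangle\to v$ in probability, so (F3) would give $V_l\xrightarrow{d}N(a,v)$. This is impossible because $V_l\ge0$. Hence $\mathbb EV_{l+1}\to0$, and by (F2),
$$e_l\le C(\mathbb EV_{l+1}+e_{l+1})^{1/2}\to0.$$

*Step 3. Conclusion.* We have $\mathbb EV_1=\sigma^2$ and, by (F2), $1=\|S\|_q\le C(\sigma^2+e_1)^{1/2}$. Thus $\liminf\sigma>0$, and $\langle S/\sigma\rangle\to1$ in probability. Apply (F3). ∎

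## B. Proofs for Section 3

### B.1. Arbitrary Designs

The next lemma constructs a packed system from (2.2). Telescoping over growing neighborhoods is the device of WJX's Theorem B.1. The weights come from a separation argument.

**Lemma B.1.** *Assume (2.2), let $J\subset D$ be finite and nonempty, and let $\Gamma>12K$. There are a packed system with sum $\widetilde S=\mathbb E(S\mid\mathcal F_J)-\mathbb ES$ and exponents $v_x\in\{r,p\}$ such that*
$$\sum_xw_x\mathbb E|Z_x/\Gamma|^{v_x}\le1.$$

**Proof.** Consider all finite decompositions $\widetilde S=\sum_xX_x$ in which $X_x\in L^{v_x}$ is centered and $\mathcal F_{N_x}$-measurable, $N_x\subset J$ and $v_x\in\{r,p\}$. To such a decomposition and numbers $\lambda_x>0$, associate the vector $z\in\mathbb R^J$ given by
$$z_j=\sum_{x:\,j\in N_x}\lambda_x+\sum_x\lambda_x^{1-v_x}\mathbb E|X_x|^{v_x}.$$
The set $\mathcal Z$ of these vectors is convex. Indeed, multiplying every pair $(X_x,\lambda_x)$ by $\theta>0$ multiplies $z$ by $\theta$, and two families scaled by $\theta$ and $1-\theta$ can be joined.

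Let $\mu$ be a probability measure on $J$. For a fixed decomposition, take $\lambda_x=\|X_x\|_{v_x}\mu(N_x)^{-1/v_x}$, passing to a limit if $\|X_x\|_{v_x}$ or $\mu(N_x)$ is zero. This gives
$$\inf_\lambda\sum_j\mu_jz_j\le2\sum_x\|X_x\|_{v_x}\,\mu(N_x)^{1-1/v_x}.\tag{B.1}$$

Put $\widetilde Y_i=\mathbb E(Y_i\mid\mathcal F_J)-\mathbb EY_i$ and $Y_i(t)=\mathbb E(\widetilde Y_i\mid\mathcal F_{N_i(t)\cap J})$. By independence, the conditional expectations given $\mathcal F_J$ and $\mathcal F_{N_i(t)}$ commute. Thus (2.1) and (2.2) imply $\|Y_i(t)\|_p\le M_i$ and $\|\widetilde Y_i-Y_i(t)\|_r\le t$. Since $J$ is finite, $Y_i(t)=\widetilde Y_i$ for all sufficiently small $t\ge0$. For any $u\ge0$, we therefore have the finite expansion
$$\widetilde Y_i=Y_i(u)+\sum_{l\ge1}\{Y_i(2^{-l}u)-Y_i(2^{1-l}u)\}.$$

Assign the exponent $p$ to the first term and $r$ to the others. The $l$th difference depends only on $N_i(2^{-l}u)\cap J$ and has $L^r$-norm at most $3\cdot2^{-l}u$. Moreover,
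$$3\cdot2^{-l}u\,\mu(N_i(2^{-l}u))^{1-1/r}\le6\int_{2^{-l-1}u}^{2^{-l}u}\mu(N_i(t))^{1-1/r}\,dt.$$
Insert these expansions in (B.1), and optimize $u$ separately for each $i$. We find
$$\inf_{z\in\mathcal Z}\sum_j\mu_jz_j\le12\sum_ik_i(\mu)<\Gamma.\tag{B.2}$$

Suppose that $\mathcal Z$ did not meet the open convex set $(-\infty,\Gamma)^J$. A nonzero linear functional separating them would have nonnegative coefficients. After normalization, it would be a probability measure $\mu$ with $\sum_j\mu_jz_j\ge\Gamma$ on $\mathcal Z$, contrary to (B.2).

So some decomposition has $z_j<\Gamma$ for all $j$. Set $w_x=\lambda_x/\Gamma$ and $Z_x=X_x/w_x$. Then (A.1) holds, and
$$\sum_xw_x\mathbb E|Z_x/\Gamma|^{v_x}=\Gamma^{-1}\sum_x\lambda_x^{1-v_x}\mathbb E|X_x|^{v_x}\le1.\qquad∎$$

**Proof of Theorem 3.1.** *Part (1).* By martingale convergence, choose finite $J_n$ with $\|S_n-\mathbb ES_n-\widetilde S_n\|_2\le\sigma_n/n$. Then $\widetilde\sigma_n=\|\widetilde S_n\|_2$ satisfies $\widetilde\sigma_n/\sigma_n\to1$.

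Apply Lemma B.1 with $\Gamma_n=12K_n+\sigma_n/n=o(\widetilde\sigma_n)$. We have $\min\{z^2,|z|^p\}\le|z|^v$ for $2\le v\le p$. Hence the quantity $\ell$ of Theorem A.1, with $q=p$, is at most $(\Gamma_n/\widetilde\sigma_n)^2$ for large $n$. That theorem and Slutsky's lemma give the CLT.

*Part (2).* Choose $\mu$ with $\sum_ik_i(\mu)\ge K/2$. Let $\epsilon_j$ take each of the values $\pm1$ with probability $\mu_j/4$, and the value $0$ otherwise. Put $\zeta(N)=\sum_{j\in N}\epsilon_j$. Rosenthal's (1970) inequality gives $\mathbb E|\zeta(N)|^v\le C_v\{\mu(N)^{v/2}+\mu(N)\}$ for $v\ge2$. Thus, for some $C_0=C_0(p,r)$,
$$\|\zeta(N)\|_v\le C_0\,\mu(N)^{1/v},\qquad v\in\{r,p\}.$$

The function $m_i(t)=\mu(N_i(t))$ is a nonincreasing right-continuous step function. Hence
$$\{t>0:m_i(t)>0,\ t<M_im_i(t)^\tau\}=(0,u_i)$$
for some $u_i\in[0,M_i]$. If $u_i=0$, then $m_i\equiv0$ and $k_i(\mu)=0$. If $u_i>0$, then
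$$M_im_i(t)^\tau\ge u_i\quad(0<t<u_i),\qquad M_im_i(u_i)^{1-1/p}\le u_im_i(u_i)^{1-1/r}.\tag{B.3}$$
The first bound follows from monotonicity, and the second holds because $u_i$ is not in the set. Taking $u=u_i$ in Definition 2.2 gives, in both cases,
$$k_i(\mu)\le2\int_0^{u_i}m_i(t)^{1-1/r}\,dt.\tag{B.4}$$

Define the centered linear system
$$Y_i=\frac1{2C_0}\int_0^{u_i}m_i(t)^{-1/r}\,\zeta(N_i(t))\,dt.$$
By (B.3), $\|Y_i\|_p\le\frac12\int_0^{u_i}m_i(t)^{-\tau}dt\le M_i$. Resampling a set $I\subset D\setminus N_i(t_0)$ leaves the integrand unchanged for $t\ge t_0$. For $t<t_0$, it changes the integrand by at most $2C_0$ in $L^r$. Therefore
$$\delta_r(i,I)\le t_0\qquad\text{for every }I\subset D\setminus N_i(t_0),\tag{B.5}$$
and (2.2) holds.

Write $S=\sum_js_j\epsilon_j$. By (B.4),
$$\sum_j\mu_js_j=\frac1{2C_0}\sum_i\int_0^{u_i}m_i(t)^{1-1/r}\,dt\ge\frac K{8C_0}.$$
Consequently $\sigma^2=\frac12\sum_j\mu_js_j^2\ge K^2/(128C_0^2)$. All the innovations vanish with probability at least $1-\sum_j\mu_j/2=1/2$, and on that event $S=0$.

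*Part (3).* If $K_n=o(b_n)$ and the uniform convergence failed, a subsequence of offending systems would contradict part (1). Conversely, suppose $K_n\ge\eta'b_n$ along a subsequence, with $\eta'>0$. The systems of part (2) have $\sigma\ge c\eta'b_n$. Their atom keeps the distance between the distribution functions at least $1/4$. ∎

**Proof of Corollary 3.1.** Fix a unit vector $v$, and let $v_n$ be the unit vector in the direction of $\Sigma_n^{-1/2}v$. The array $v_n'Y_{i,n}$ satisfies (2.2), and its sum has variance at least $\lambda_{\min}(\Sigma_n)$. Its standardized sum is $v'\Sigma_n^{-1/2}(S_n-\mathbb ES_n)$. Apply Theorem 3.1(1) and the Cramér–Wold device. ∎

### B.2. Lattices

Take $a_{ij}=\psi(d_{ij})$ and $M_i=M$. Since $\{j:d_{ij}\ge s\}\subset D\setminus N_i(\psi(s))$, (B.5) shows that the system in Theorem 3.1(2) satisfies $\Delta_r\le\psi$. It can be extended by $Y_i=0$ for $i\in D\setminus T$.

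Put $L=|T|^{1/d}$ and $\omega=d(1-1/r)$. For $1\le R\le L$, define
$$A(R)=|T|^{1/p}R^{d(1-1/p)},\qquad Q(R)=|T|^{1/r}\int_0^Ls^{\omega-1}\psi(\max\{s,R\})\,ds.$$

**Lemma B.2.** *Under Assumption 1, $K\le C\{A(R)+Q(R)\}$. If $D=\mathbb Z^d$ and $T=\{1,\dots,L\}^d$, then $K\ge c\min\{A(R),Q(R)\}$. The constants depend only on $d,p,r,M$.*

**Proof.** Let $\rho(t)=\min\{L,\sup\{s:\psi(s)>t\}\}$. Then $\rho(\psi(R))\le R$, and $\rho(t)\ge R$ for $t<\psi(R)$. By Fubini's theorem,
$$\int_0^{\psi(R)}\rho(t)^\omega\,dt=\omega|T|^{-1/r}Q(R).\tag{B.6}$$
A ball of radius $s$ contains at most $(2s+1)^d$ points of $D$, and $\nu(t)\le L^d$. Hence $\nu(t)\le(2\rho(t)+1)^d$. The upper bound follows from (2.3) with $u=\psi(R)$.

For the lower bound, let $\mu$ be uniform on the cube. A closed ball of radius $s\le L$ centered in $T$ contains at least $s^d$ points of $T$, so $\mu(N_i(t))\ge\rho(t)^d/|T|$. If $u<\psi(R)$, the first term in Definition 2.2 is at least $MA(R)/|T|$. If $u\ge\psi(R)$, the second term is at least $\omega Q(R)/|T|$, by (B.6). Sum over $i$. ∎

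**Proof of Theorem 3.2.** *Sufficiency.* Take $R=L^\vartheta$ with $0<\vartheta<(p-2)/(2p-2)$. Then $A(R)=o(|T|^{1/2})$. Since $\psi$ is nonincreasing,
$$Q(R)\le C|T|^{1/r}\int_{R/2}^Ls^{\omega-1}\psi(s)\,ds.$$
If $r=2$, then $\omega=d/2$. For large $L$, the interval $[R/2,L]$ is covered by a bounded number of intervals $[x,x^2]$ with $x\ge R/2$, so (3.1) makes the integral $o(1)$. If $r>2$, then $\omega>d/2$, and $\psi(s)=o(s^{-d/2})$ makes the integral $o(L^{\omega-d/2})=o(|T|^{1/2-1/r})$. In both cases $K_n=o(|T_n|^{1/2})$, and Theorem 3.1(1) applies.

*Necessity.* Suppose $r=2$ and (3.1) fails. Choose $R_n\to\infty$ along which the integral in (3.1) is at least $\eta>0$, and take cubes of side $L_n=\lceil R_n^2\rceil$. Then $Q(R_n)\ge\eta|T_n|^{1/2}$ and $A(R_n)\ge c|T_n|^{1/2+1/(2p)}$.

Suppose instead that $r>2$ and $s^{d/2}\psi(s)\not\to0$. By monotonicity, there are integers $L_n\to\infty$ with $L_n^{d/2}\psi(L_n)\ge\eta>0$. On cubes of these sides, $A(L_n)=|T_n|$ and $Q(L_n)\ge\eta|T_n|^{1/2}/\omega$.

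In both cases Lemma B.2 gives $K_n\ge c|T_n|^{1/2}$. Theorem 3.1(2), with $M=1$, then provides an array that satisfies (i)–(iii) and violates the CLT. ∎

**Proof of Theorem 3.3.** The moment bound makes $\Delta_r$ bounded, so we may take $\psi(s)=C(1+s)^{-\kappa}$. Then
$$Q(R)\asymp|T|^{1/r}\Big\{R^{\omega-\kappa}+\int_R^Ls^{\omega-\kappa-1}\,ds\Big\}.$$

- If $\kappa<\omega$, then $Q(1)\asymp Q(L)\asymp b(|T|)$ and $A(1)\le b(|T|)\le A(L)$.
- If $\kappa=\omega$, then $Q(1)\asymp Q(\sqrt L)\asymp b(|T|)$, and $A(1)\le b(|T|)\le A(\sqrt L)$ for large $L$.
- If $\kappa>\omega$, then $R=L^{d\tau/(\kappa+d\tau)}$ gives $A(R)\asymp Q(R)\asymp b(|T|)$.

By Lemma B.2, $K=O(b(|T|))$ under Assumption 1, and $K\asymp b(|T|)$ on cubes. Apply parts (1) and (2) of Theorem 3.1. ∎

## C. Proofs for Section 4

**Proof of Proposition 4.1.** Let $M$ bound the norms $\|Y_i-\mathbb EY_i\|_p$. Then (2.2) holds with $M_i=M$ and $a_{ij}=2M1(j\in N_i)$. Taking $u=0$ in (2.3) gives $K\le M|T|^{1/p}k_n^{1-1/p}$. Apply Theorem 3.1(1). ∎

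**Proof of Proposition 4.2.** Let $C_1>0$ bound the column sums. Put $\eta=|T|^{-\vartheta}$ and $N_{i,l}=\{j:\theta_{ij}>2^{-l}\eta\}$ for $l\ge0$, with $N_{i,-1}=\emptyset$. Define
$$X_{i,l}=\mathbb E(Y_i\mid\mathcal F_{N_{i,l}})-\mathbb E(Y_i\mid\mathcal F_{N_{i,l-1}}),\qquad w_{i,l}=\frac{2^{-l}\eta}{2C_1},\qquad Z_{i,l}=\frac{X_{i,l}}{w_{i,l}}.$$
Revealing one more innovation $\epsilon_j$ produces a martingale increment of $L^2$-norm at most $\theta_{ij}$. Hence $Y_i-\mathbb EY_i=\sum_lX_{i,l}$ is a finite sum. For $l\ge1$, the same observation gives
$$\mathbb EX_{i,l}^2\le\sum_{j\in N_{i,l}\setminus N_{i,l-1}}\theta_{ij}^2\le4C_1w_{i,l}\sum_{j\in N_{i,l}\setminus N_{i,l-1}}\theta_{ij}.$$
Condition (A.1) holds because $\sum_{l:\,j\in N_{i,l}}w_{i,l}\le\theta_{ij}/C_1$.

In Theorem A.1 take $q=p$, and bound the minimum by the $p$th power for $l=0$ and by the square for $l\ge1$. This yields
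$$\ell\le C|T|^{1+\vartheta(p-1)-p/2}+\frac C{|T|}\sum_{i,j}\theta_{ij}1(\theta_{ij}\le\eta)\to0,$$
which proves the CLT. Under ordered decay with $\alpha>1$, the left side of (4.1) is at most $\sum_{h\ge1}\min\{\eta,Ch^{-\alpha}\}=O(\eta^{1-1/\alpha})$, which tends to zero.

For $\alpha=1$, let $\epsilon_1,\dots,\epsilon_n$ be standard normal, $G=n^{-1/2}\sum_j\epsilon_j$, and $Y_i=n^{-1/2}G^2$ for $i\le n$. We may take $\theta_{ij}=C/n$. The moment, column-sum and ordered-decay conditions hold, and $\sigma_n^2=2n$. The standardized sum is $(G^2-1)/\sqrt2$, whose law is the same for every $n$ and is not normal. ∎
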